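# A Sharp Tradeoff between Accuracy and Noise Tolerance for Static Linear Quadratic Regulators Learned without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies methods that compute a static LQR gain from noisy input-state data without a bound on the noise. Such methods can gain robustness by accepting a relative error that persists on noise-free data. We determine, up to a universal constant, how much robustness this error buys in the worst case. The benchmark is quadratic stabilization with a known matrix bound on the noise energy. For $n$ states, data with condition number at most $\kappa>1$, and a persistent error $\varepsilon\in[n^{-2},1]$, the tolerated noise amplitude drops by a factor of order $\kappa\sqrt n\,\varepsilon^{-1/4}$. The lower bound covers every gain of that accuracy and uses one trajectory of a plant with at most $2n$ inputs. A convex program gives the matching upper bound on all full-rank data with a stabilizable least-squares model. If the error is unrestricted, a factor of order $n^{1/4}$ remains necessary in the worst case.

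## 1 Introduction

A controller designed from noisy data should work for every plant that could have produced those data. Which plants these are depends on the noise. If the noise matrix is known to satisfy $D_0D_0^\top\preceq S$, a linear matrix inequality decides whether one gain quadratically stabilizes all of them (van Waarde et al., 2022; Bisoffi et al., 2022). Specifying $S$, however, requires knowing both the size of the noise and the directions in which it acts.

*Robustness without a noise model*

De Persis and Tesi (2021) proposed a program for the Linear Quadratic Regulator (LQR) problem that needs no such information and promotes robustness through a soft constraint. Their Theorem 3 bounds the relative error by $(\eta_1\eta_2-1)+\eta_3$. The first term vanishes with the noise. The term $\eta_3$ does not, and is the price paid for robustness. This raises the question of how much noise tolerance any method can obtain at a given price.

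Certainty equivalence is accurate at high signal-to-noise ratio (Mania et al., 2019; Dörfler et al., 2023). The soft-constrained program with a fixed weight is inconsistent under white noise (Zeng et al., 2024), and other regularizers have been proposed (Zhao et al., 2025). Statistical lower bounds are also available (Tsiamis et al., 2022; He et al., 2026). Closest to our question, Lee et al. (2022) bound the nominal cost of a central $\mathcal H_\infty$ controller for a known disturbance channel, with plant-dependent constants. None of these works compares one gain with the noise-aware designs for all bounds $S$ at once.

*Our contribution*

We call *bias* the relative error of a gain on the least-squares model. On noise-free data this is its true relative error. We call *loss* the factor by which the noise amplitude must be reduced for the gain to stabilize whenever noise-aware quadratic stabilization is possible. Let $\kappa$ bound the condition number of the input-state data matrix.

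(i) *A lower bound for all static gains.* For every $n$, $\kappa>1$ and $\varepsilon\in[n^{-2},1]$, there are data on which every gain with bias at most $\varepsilon$ has loss at least $10^{-4}\kappa\sqrt n\,\varepsilon^{-1/4}$. The number of inputs may grow with $n$. The failure is instability of an actual plant consistent with the data.

(ii) *A matching convex program.* On full-rank data with a stabilizable least-squares model, and for $0<\varepsilon\le1$, one convex program returns a gain with bias at most $\varepsilon$ and loss at most $3\kappa\sqrt n\,\varepsilon^{-1/4}$. It also guarantees a relative error under noise.

(iii) *Unlimited bias does not remove the dimension.* On some well-conditioned data, every static gain has loss at least $n^{1/4}/25$.

Some ingredients are classical. The program combines a mixed $\mathcal H_2/\mathcal H_\infty$ inequality (Bernstein and Haddad, 1989) with the maximal-volume argument of John (1948). Widely separated poles were used by Boyd and Doyle (1987) to separate system norms by a factor of order $n$. To our knowledge, the second-order bias estimate of Lemma 4 and the obstruction in Lemmas 6 and 7 are new.

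*Outline of the paper*

Section 2 collects standard facts and Section 3 defines the problem. Section 4 gives the program and Section 5 the lower bound. Section 6 treats soft constraints and unlimited bias, and Section 7 concludes.

## 2 Notation and auxiliary facts

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_i$ for the coordinate vectors. Transfer matrices are written in the delay variable $w$, so stable ones are analytic on $|w|\le1$.

Consider
$$x(k+1)=Ax(k)+Bu(k)+d(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$
An experiment of length $T$ gives matrices $U_0,X_0,X_1$ of inputs, states and successor states. They satisfy $X_1=AX_0+BU_0+D_0$, where $D_0$ is not measured. Define
$$W_0:=\begin{bmatrix}U_0\\X_0\end{bmatrix},\qquad [\hat B\ \ \hat A]:=X_1W_0^\dagger,\qquad E:=X_1(I-W_0^\dagger W_0).$$
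Throughout, we assume that $\operatorname{rank}W_0=n+m$ and that $(\hat A,\hat B)$ is stabilizable. We set $\operatorname{cond}(W_0):=\|W_0\|\,\|W_0^\dagger\|$.

For $Y\succ0$, completion of squares gives
$$\min_K\big\{K^\top K+(A+BK)^\top Y(A+BK)\big\}=A^\top(Y^{-1}+BB^\top)^{-1}A \tag{1}$$
in the semidefinite order. The minimizer is $K=-(I+B^\top YB)^{-1}B^\top YA$.

Parts (a) and (b) below are forms of the bounded real lemma (Zhou et al., 1996). For (c), see Packard and Doyle (1990).

**Lemma 1.** *For real matrices $F,C,R$, consider*
$$F^\top\Pi^{-1}F+C^\top C\preceq(\Pi+N)^{-1}. \tag{2}$$

*(a) If (2) holds with $\Pi\succ0$ and $N\succ0$, then $F$ is Schur and $\|C(I-wF)^{-1}N^{1/2}\|_{\mathcal H_\infty}\le1$.*

*(b) If $F$ is Schur and $\|C(I-wF)^{-1}R\|_{\mathcal H_\infty}<1$, then (2) holds with $N=RR^\top$ and some $\Pi\succ0$.*

*(c) The hypothesis of (b) holds if and only if the matrices $F+R\Delta C$, with $\Delta$ real and $\|\Delta\|\le1$, have a common strict quadratic Lyapunov function.*

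## 3 Problem definition and data-driven formulation

### 3.1 The regulator problem and the bias

For a plant $(A,B)$ and a stabilizing gain $K$, let
$$\mathscr T_K(w):=\begin{bmatrix}K\\I\end{bmatrix}\big(I-w(A+BK)\big)^{-1},\qquad J(K):=\|\mathscr T_K\|_{\mathcal H_2}^2 .$$
This is the LQR cost with identity weights. We set $J(K)=\infty$ if $K$ is not stabilizing, and denote the optimal cost by $J_{opt}$. Hats indicate the same quantities for $(\hat A,\hat B)$. Define
$$\operatorname{bias}(K):=\frac{\hat J(K)-\hat J_{opt}}{\hat J_{opt}} .$$
On noise-free data $(\hat A,\hat B)=(A,B)$, so the bias is the quantity that $\eta_3$ bounds.

### 3.2 Noise bounds and the loss

For $S\succeq0$, let $\Sigma(S)$ be the set of pairs $(A,B)$ for which $D_0:=X_1-AX_0-BU_0$ satisfies $D_0D_0^\top\preceq S$.

**Definition 1.** The bound $S$ is *tolerable* if $\Sigma(S)\ne\emptyset$ and some gain stabilizes all of $\Sigma(S)$ with a common strict quadratic Lyapunov function. The *loss* of a gain $K$ is the infimum of the numbers $c\ge1$ such that $K$ stabilizes every plant in $\Sigma(S/c^2)$, for every tolerable $S$.

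A method without a noise model returns the same gain whichever bound is in force. A lower bound on the loss of all gains therefore applies to every such method, direct or indirect, whatever its computational cost.

**Lemma 2.** *The bound $S$ is tolerable if and only if $S=EE^\top+RR^\top$ for some $R$, and some gain $K'$ stabilizing $(\hat A,\hat B)$ satisfies*
$$\|W_0^\dagger\hat{\mathscr T}_{K'}R\|_{\mathcal H_\infty}<1.$$
*In that case, for $0\le a\le1$, every plant in $\Sigma(a^2S)$ has the form $[B\ A]=[\hat B\ \hat A]+R\Delta W_0^\dagger$ with $\|\Delta\|\le a$.*

*Proof.* Write $[B\ A]=[\hat B\ \hat A]+\Gamma$. Since $EW_0^\top=0$,
$$D_0D_0^\top=EE^\top+\Gamma W_0W_0^\top\Gamma^\top .$$
Thus $\Sigma(S)$ is nonempty exactly when $S=EE^\top+RR^\top$ for some $R$. It is then described by $\Gamma=R\Delta W_0^\dagger$ with $\|\Delta\|\le1$, and Lemma 1(c) gives the first claim. The second follows from $a^2S-EE^\top\preceq a^2RR^\top$. ∎

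## 4 Noise robustness through a determinant reward

The idea is to treat the noise shape as a decision variable and to reward its volume. Let
$$\mathcal R(Y):=I+\hat A^\top(Y^{-1}+\hat B\hat B^\top)^{-1}\hat A,$$
and let $X=\mathcal R(X)$ be the stabilizing Riccati solution, so that $\operatorname{trace}X=\hat J_{opt}$. Given $\varepsilon>0$, set
$$\tau:=\sqrt{\varepsilon/2},\qquad \Omega:=\frac{I}{\operatorname{trace}X}+\frac{X^{-1}}{n}.$$
Note that $\operatorname{trace}(\Omega X)=2$. Consider the program
$$\begin{aligned}&\min_{\Pi\succ0,\ N\succ0}\ \operatorname{trace}(\Omega\Pi^{-1})-\frac{\tau}{n}\log\det N\\ &\text{subject to}\quad\begin{bmatrix}I-\Pi-N&\hat A^\top\\ \hat A&\Pi+\hat A\hat A^\top+\hat B\hat B^\top\end{bmatrix}\succeq0 .\end{aligned} \tag{3}$$
This is a determinant maximization problem (Vandenberghe et al., 1998) whose size does not depend on $T$. By a Schur complement and the matrix inversion lemma, its constraint reads
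$$\Pi+N\preceq\mathcal R(\Pi^{-1})^{-1}. \tag{4}$$

The program is feasible by (1) and Lemma 1(b), applied to any stabilizing gain with $R$ a small multiple of $I$. Feasible points satisfy $\Pi+N\preceq I$, and the objective diverges as $\Pi$ or $N$ becomes singular. Hence a minimizer $(\Pi,N)$ exists. Since $\log\det$ is strictly increasing, it satisfies (4) with equality. Define
$$Y:=\Pi^{-1},\qquad \overline K:=-(I+\hat B^\top Y\hat B)^{-1}\hat B^\top Y\hat A,\qquad F:=\hat A+\hat B\overline K .$$

### 4.1 Stability and performance analysis

By (1) and equality in (4),
$$Z:=\mathcal R(Y)=I+\overline K^\top\overline K+F^\top YF=(\Pi+N)^{-1}\prec Y. \tag{5}$$
Thus $F$ is Schur. The solution of $\overline X=I+\overline K^\top\overline K+F^\top\overline XF$ satisfies $X\preceq\overline X\preceq Y$ and $\operatorname{trace}\overline X=\hat J(\overline K)$.

Let $\Pi'\succ0$ and $N'\succeq0$ be any pair satisfying (4). First-order optimality and the convexity of $\operatorname{trace}(\Omega\Pi^{-1})$ give
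$$\frac\tau n\operatorname{trace}(N^{-1}N')\le\tau+\operatorname{trace}(\Omega\Pi'^{-1})-\operatorname{trace}(\Omega Y). \tag{6}$$

**Lemma 3.** *Suppose that some gain $K'$ stabilizing $(\hat A,\hat B)$ satisfies $\|\hat{\mathscr T}_{K'}R\|_{\mathcal H_\infty}<1$. Then*
$$\|\hat{\mathscr T}_{\overline K}R\|_{\mathcal H_\infty}\le\sqrt n\,\big(1+\sqrt{2/\tau}\big).$$

*Proof.* By Lemma 1(b) and (1), some pair $(\Pi_1,RR^\top)$ satisfies (4). So does $(X^{-1},0)$, and hence so does
$$\big((1-t)X^{-1}+t\Pi_1,\ tRR^\top\big),\qquad 0<t<1.$$
For this pair $\operatorname{trace}(\Omega\Pi'^{-1})\le2/(1-t)$, while $\operatorname{trace}(\Omega Y)\ge2$. Then (6) yields
$$\operatorname{trace}(N^{-1}RR^\top)\le\frac n\tau\Big(\frac\tau t+\frac2{1-t}\Big).$$
The minimum over $t$ is $n(1+\sqrt{2/\tau})^2$, so $RR^\top\preceq n(1+\sqrt{2/\tau})^2N$. Finally, $\|\hat{\mathscr T}_{\overline K}N^{1/2}\|_{\mathcal H_\infty}\le1$ by (5) and Lemma 1(a). ∎

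The usual duality gap of a barrier method bounds the bias by $\tau$. That would give a loss proportional to $\varepsilon^{-1/2}$. The next lemma shows that the first-order term cancels.

**Lemma 4.** $\operatorname{bias}(\overline K)\le2\tau^2$.

*Proof.* Taking $(X^{-1},0)$ in (6) gives
$$\operatorname{trace}\big(\Omega(Y-X)\big)\le\tau. \tag{7}$$
Let $D:=Y-Z\succ0$, so that $N=Z^{-1}DY^{-1}$. Then $Y$ minimizes
$$\operatorname{trace}(\Omega Y)-\frac\tau n\Big[\log\det\big(Y-\mathcal R(Y)\big)-\log\det\mathcal R(Y)-\log\det Y\Big]$$
over the open set of $Y\succ0$ with $Y\succ\mathcal R(Y)$. The derivative of $\mathcal R$ at $Y$ is $\dot Y\mapsto F^\top\dot YF$, so stationarity reads
$$\frac\tau n\big(D^{-1}-FD^{-1}F^\top\big)=\Omega+\frac\tau n\big(Y^{-1}+FZ^{-1}F^\top\big)=:\tilde\Omega .$$
By (5), $(Y-\overline X)-F^\top(Y-\overline X)F=D$. Therefore
$$\operatorname{trace}\big(\tilde\Omega(Y-\overline X)\big)=\frac\tau n\operatorname{trace}(D^{-1}D)=\tau .$$
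Since $F^\top YF\preceq Z$, we have $FZ^{-1}F^\top\preceq Y^{-1}\preceq X^{-1}\preceq n\Omega$. Thus $\tilde\Omega\preceq(1+2\tau)\Omega$, and
$$\operatorname{trace}\big(\Omega(Y-\overline X)\big)\ge\frac{\tau}{1+2\tau}.$$
Subtracting this from (7) gives $\operatorname{bias}(\overline K)\le\operatorname{trace}(\Omega(\overline X-X))\le2\tau^2$. ∎

The two lemmas lead to the upper bound.

**Theorem 1.** *Let $W_0$ have full row rank with $\operatorname{cond}(W_0)\le\kappa$, let $(\hat A,\hat B)$ be stabilizable, and let $\varepsilon>0$. The gain obtained from (3) satisfies*
$$\operatorname{bias}(\overline K)\le\varepsilon,\qquad \operatorname{loss}(\overline K)\le c:=\kappa\sqrt n\,\big(1+(8/\varepsilon)^{1/4}\big).$$
*Moreover, for every tolerable $S$ and $0\le t<1$, every plant in $\Sigma(t^2S/c^2)$ is stabilized, with*
$$\frac{J(\overline K)-J_{opt}}{J_{opt}}\le(1+\varepsilon)\Big(\frac{1+t}{1-t}\Big)^2-1 .$$

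*Proof.* The bias bound is Lemma 4. Take $R$ and $K'$ from Lemma 2, so that $\|\hat{\mathscr T}_{K'}R\|_{\mathcal H_\infty}<\|W_0\|$. Lemma 3, applied to $R/\|W_0\|$, gives $\|\hat{\mathscr T}_{\overline K}R\|_{\mathcal H_\infty}\le c/\|W_0^\dagger\|$.

The plant differs from the model by $\Gamma=R\Delta W_0^\dagger$ with $\|\Delta\|\le t/c$. Hence $\|\hat{\mathscr T}_{\overline K}\Gamma\|_{\mathcal H_\infty}\le t$, and stability follows from the small-gain theorem. This proves the loss bound.

Next, $\mathscr T_{\overline K}=\hat{\mathscr T}_{\overline K}+w\hat{\mathscr T}_{\overline K}\Gamma\mathscr T_{\overline K}$, so $J(\overline K)\le\hat J(\overline K)/(1-t)^2$. Let $K_{opt}$ be optimal for the plant, and put $\Psi:=(I-w\hat{\mathscr T}_{\overline K}\Gamma)\mathscr T_{K_{opt}}$. Then
$$\big([0\ \ I]-w[\hat B\ \ \hat A]\big)\Psi=I .$$
The columns of $\Psi$ are thus square-summable trajectories of the model starting from $e_1,\dots,e_n$. It follows that $\hat J_{opt}\le\|\Psi\|_{\mathcal H_2}^2\le(1+t)^2J_{opt}$. Combining these inequalities with the bias bound completes the proof. ∎

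## 5 A matching lower bound

For $\varepsilon\le1$, Theorem 1 gives a loss of at most $3\kappa\sqrt n\,\varepsilon^{-1/4}$. We now show that this joint dependence on the three parameters is optimal for $\varepsilon\ge n^{-2}$.

**Theorem 2.** *Let $n\ge1$, $\kappa>1$ and $n^{-2}\le\varepsilon\le1$. There are a controllable plant with $n$ states and at most $2n$ inputs, and one noise-free trajectory of it, such that $\operatorname{cond}(W_0)\le\kappa$ and, for every gain $K$,*
$$\operatorname{bias}(K)\le\varepsilon\quad\Longrightarrow\quad\operatorname{loss}(K)\ge10^{-4}\,\kappa\sqrt n\,\varepsilon^{-1/4}.$$
*The input is persistently exciting of order $n+1$.*

The plant has $n$ unstable modes on separate time scales. A noise-aware design tolerates noise acting on all of them with any known pattern of signs. For an accurate static gain, some pattern makes their contributions accumulate at zero frequency.

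### 5.1 The plant and the experiment

Fix an integer $1\le g\le n$ and let $q:=\lfloor n/g\rfloor$, so that $n\le2gq$. Split the last $gq$ indices of $\{1,\dots,n\}$ into $q$ consecutive *chains* of length $g$. Define the orthonormal vectors
$$\mathsf v_l:=\tfrac14\begin{bmatrix}\sqrt{15}\,e_l\\ e_l\end{bmatrix}\in\mathbb R^{2q},\qquad l=1,\dots,q .$$
Let $v_i:=\mathsf v_l$ for $i$ in chain $l$, and $v_i:=\mathsf v_1$ for the first $n-gq$ indices. For small $\rho,\beta>0$, set
$$\lambda_i:=1-\rho^i,\qquad b_i:=\sqrt{1-\lambda_i^2},\qquad H:=\operatorname{diag}(\lambda_i),$$
and let $B_0$ have rows $b_iv_i^\top$. The plant is
$$A:=H^{-1},\qquad B:=\beta AB_0 .$$
It is controllable, since $A$ is diagonal with distinct entries and $B$ has no zero row. The matrix $\Lambda:=[I_q\ \ 0]$ selects the stronger inputs. The experiment will excite the weaker ones $h$ times more.

**Lemma 5.** *Fix $h\ge1$ and $\gamma>0$. For every sufficiently small $\rho$, there are $\beta>0$ and a noise-free trajectory, with input persistently exciting of order $n+1$, such that:*

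*(a) $U_0U_0^\top=\operatorname{diag}(I_q,h^2I_q)$, and $W_0$ has full row rank with $\operatorname{cond}(W_0)\le h+\gamma$;*

*(b) $\beta^2J_{opt}\le(1+\gamma)n$;*

*(c) $R_sR_s^\top$ is tolerable for every $s\in\{-1,0,1\}^n$, where $R_s:=\frac{\beta h}{16}\operatorname{diag}(b_i)\,s$.*

*Proof.* See the appendix. ∎

### 5.2 A constraint on static gains

Let $K$ be any stabilizing gain, and define
$$\Phi(w):=\big(I-w(A+BK)\big)^{-1},\qquad f_i(w):=-\beta K\Phi(w)e_i,$$
$$M:=[\,b_1f_1(1)\ \cdots\ b_nf_n(1)\,].$$
For each $i$, the scalar functions
$$\phi_i(w):=\frac{b_i}{1-\lambda_iw},\qquad \psi_i(w):=\phi_i(w)\,\frac{w-\lambda_i}{1-\lambda_iw}$$
are orthonormal in $\mathcal H_2$. Taking inner products entrywise, set
$$a_i:=\langle f_i,\phi_i\rangle=b_if_i(\lambda_i),\qquad \mu_i:=v_i^\top\langle f_i,\psi_i\rangle,\qquad G:=[a_1\ \cdots\ a_n].$$
Bessel's inequality gives
$$\sum_i\big(|a_i|^2+\mu_i^2\big)\le\beta^2J(K). \tag{8}$$
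The next lemma ties these coefficients to the zero-frequency gain $M$. It is here that we use that $K$ is static.

**Lemma 6.** *We have $v_i^\top a_i=1$ and $G=M\Xi^\rho$, where*
$$\Xi^\rho_{ii}=\frac{1-\mu_i}{1+\lambda_i},\qquad \Xi^\rho_{ji}=\frac{1-\lambda_i}{\lambda_j-\lambda_i}\,v_j^\top a_i\quad(j\ne i).$$

*Proof.* Multiplying $(I-w(A+BK))\Phi=I$ by $H$ gives
$$(\lambda_j-w)\Phi_{ji}(w)=\lambda_j\,e_j^\top e_i-w\,b_jv_j^\top f_i(w). \tag{9}$$
Setting $j=i$ and $w=\lambda_i$ gives $v_i^\top a_i=1$.

A function orthogonal to $\phi_i$ and $\psi_i$ has a double zero at $\lambda_i$. Hence
$$v_i^\top f_i'(\lambda_i)=\phi_i'(\lambda_i)+\mu_i\psi_i'(\lambda_i)=(\lambda_i+\mu_i)/b_i^3 .$$
Differentiating (9) for $j=i$, and evaluating it for $j\ne i$, we obtain
$$\Phi_{ii}(\lambda_i)=\big(w\,b_iv_i^\top f_i\big)'(\lambda_i)=\frac{1+\lambda_i\mu_i}{b_i^2},\qquad \Phi_{ji}(\lambda_i)=-\frac{\lambda_ib_j\,v_j^\top a_i}{b_i(\lambda_j-\lambda_i)}. \tag{10}$$
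The resolvent identity reads $w\Phi(w)=\Phi(1)\big(I-(1-w)\Phi(w)\big)$. Evaluate it at $\lambda_i$, multiply it by $-\beta K$ on the left and by $b_ie_i/\lambda_i$ on the right, and substitute (10). This gives $a_i=M\Xi^\rho e_i$. ∎

As $\rho\to0$, the matrix $\Xi^\rho$ approaches the lower triangular matrix $\Xi$ with
$$\Xi_{ii}=\frac{1-\mu_i}{2},\qquad \Xi_{ji}=v_j^\top a_i\quad(j>i).$$
The convergence is uniform over bounded $a_i,\mu_i$. Write $a_i=v_i+\delta_i$, where $\delta_i\perp v_i$ by Lemma 6.

**Lemma 7.** *Suppose that $\sum_i(|\delta_i|^2+\mu_i^2)\le2\varepsilon n$ and $g\sqrt\varepsilon\le1/1600$. Then some $z\in\mathbb R^n$ satisfies*
$$|\Xi z|_\infty\le1,\qquad |\Lambda Gz|\ge g\sqrt q,\qquad |z|_\infty\le6g\sqrt q .$$

*Proof.* See the appendix. ∎

### 5.3 Proof of Theorem 2

Set $h:=\max\{1,0.9\kappa\}<\kappa$ and $g:=\max\{1,\lfloor1/(1600\sqrt\varepsilon)\rfloor\}$. Then $g\le n$, because $\varepsilon\ge n^{-2}$. Apply Lemma 5 with $\gamma$ so small that $h+\gamma\le\kappa$ and $(1+\gamma)(1+\varepsilon)\le1+2\varepsilon$.

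If $\operatorname{bias}(K)\le\varepsilon$, then (8) and $|a_i|^2=1+|\delta_i|^2$ give
$$\sum_i\big(|\delta_i|^2+\mu_i^2\big)\le2\varepsilon n. \tag{11}$$
In particular $|a_i|,|\mu_i|\le\sqrt{3n}$. Every smallness requirement on $\rho$ below is therefore independent of $K$.

For $\xi\in\mathbb R^q$, the plant $(A,B+R_s\xi^\top\Lambda)$ explains the data with $D_0=-R_s\xi^\top\Lambda U_0$. It belongs to $\Sigma(R_sR_s^\top/c^2)$ whenever $|\xi|\le1/c$. By the matrix determinant lemma, for $0<|w|\le1$ its closed loop has the eigenvalue $1/w$ if
$$1+\frac{h}{16}\,w\,\xi^\top\Lambda\sum_is_ib_if_i(w)=0. \tag{12}$$
Take $w=1$. Since a convex function on a cube is maximized at a vertex,
$$\operatorname{loss}(K)\ge\frac h{16}\,\nu,\qquad \nu:=\max_{|r|_\infty\le1}|\Lambda Mr| .$$
It suffices to show that $\nu\ge\sqrt n\,\varepsilon^{-1/4}/320$, because $0.9/(16\cdot320)>10^{-4}$.

*Case $\sqrt\varepsilon\le1/1600$.* Take $z$ from Lemma 7. For small $\rho$, the vector $r:=\Xi^\rho z$ has $|r|_\infty\le2$, and $Mr=Gz$ by Lemma 6. Since $q\ge n/(2g)$ and $g\ge1/(3200\sqrt\varepsilon)$,
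$$\nu\ge\tfrac12g\sqrt q\ge\tfrac12\sqrt{gn/2}\ge\sqrt n\,\varepsilon^{-1/4}/160 .$$

*Case $\sqrt\varepsilon>1/1600$.* Now $g=1$ and the $v_i$ are orthonormal. By (11), at least $n/4$ indices satisfy $|a_i|^2+\mu_i^2\le4$. For such an index,
$$1=v_i^\top a_i\le|e_i^\top\Lambda a_i|+\tfrac14|a_i|,$$
so $|e_i^\top\Lambda a_i|\ge1/2$. Also
$$|\Xi e_i|^2\le\tfrac12(1+\mu_i^2)+|\delta_i|^2\le\tfrac72,$$
so $|\Xi^\rho e_i|\le2$ for small $\rho$. Since $a_i=M\Xi^\rho e_i$, row $i$ of $\Lambda M$ has norm at least $1/4$. Averaging $|\Lambda Ms|^2$ over all sign vectors gives $\nu\ge\|\Lambda M\|_F\ge\sqrt n/8$. This is enough, because $\varepsilon^{-1/4}<40$. ∎

## 6 Soft constraints and unlimited bias

### 6.1 Tuning the soft constraint

Consider the soft-constrained program of De Persis and Tesi (2021) with any weight $\alpha\ge0$ on its penalty $\operatorname{trace}(V)$. On noise-free data, eliminating its auxiliary variables leaves the LQR problem with input-state weight $I+\alpha(W_0W_0^\top)^{-1}$. This weight has condition number at most $\kappa^2$, so the bias is at most $\kappa^2-1$.

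Apply Theorem 2 with $\kappa^2=1+n^{-2}$ and $\varepsilon=n^{-2}$. On the resulting data, the loss is at least $10^{-4}n$ for every $\alpha$. Thus no choice of weight attains the tradeoff, whereas (3) has loss $O(\sqrt n)$ on the same data at any fixed positive bias.

### 6.2 Dropping the accuracy requirement

**Theorem 3.** *For every $n\ge1$ and $\kappa>1$, there is a noise-free trajectory of a controllable plant with $n$ states and $2n$ inputs such that $\operatorname{cond}(W_0)\le\kappa$ and every gain has loss at least $n^{1/4}/25$.*

*Proof.* Use Lemma 5 with $g=h=1$, $\gamma=\kappa-1$ and $\rho\le0.1$. A gain of finite loss stabilizes $(A,B)$. Let $c>\operatorname{loss}(K)$ and $C:=16c\ge16$.

Since $U_0U_0^\top=I$, the argument leading to (12) applies with $\Lambda$ replaced by $I$. Hence that equation has no solution with $\xi$ real, $|\xi|\le1/c$ and $|w|\le1$. Taking $w=1$ and averaging over sign vectors gives $\|M\|_F\le C$. Taking $w=\lambda_i$ and $s=e_i$ gives $|a_i|\le C/\lambda_i$.

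Now take $s=e_i$ and $\xi$ parallel to $v_i$. On the unit disc, the function $w\,b_iv_i^\top f_i(w)$ then omits all real values of modulus at least $C$. The map $\chi(y)=2Cy/(1+y^2)$ sends the disc conformally onto the complement of those values, and $|\chi'|\le2C$ on $(-1,1)$. Our function is therefore $\chi$ composed with a self-map of the disc that is real on $(-1,1)$. The Schwarz–Pick lemma and (10) give $|1+\lambda_i\mu_i|\le2C$.

Since $\lambda_i\ge0.9$, these bounds give $|\Xi^\rho_{ii}|\le1.3C$. The remaining entries of column $i$ have joint Euclidean norm at most $|a_i|/(1-\rho)\le1.3C$. Hence
$$1=v_i^\top M\Xi^\rho e_i\le2C\,|M^\top v_i| .$$
Squaring and summing over the orthonormal $v_i$ gives $n\le4C^4$. Thus $c\ge n^{1/4}/25$. ∎

## 7 Concluding remarks

For static gains learned without a noise model, and for $\kappa>1$ and $n^{-2}\le\varepsilon\le1$, the best worst-case loss at bias $\varepsilon$ has order $\kappa\sqrt n\,\varepsilon^{-1/4}$. In particular, a persistent error term such as $\eta_3$ is unavoidable for any method whose worst-case loss is of smaller order than $\kappa n$.

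The constants have not been optimized. The examples have widely separated time constants, weak actuation and, at fixed bias, a number of inputs proportional to $n$. They rely on the direction of the noise being unknown, so they do not cover a bound known to have the form $\delta^2I$. Three questions are not settled here: the law for a fixed number of inputs, the exact order when the bias is unrestricted, and the effect of dynamic feedback.

## Appendix

*Proof of Lemma 5.* Let $b:=(b_i)$ and $\operatorname{Gr}(R):=\sum_{k\ge0}H^kRR^\top H^k$. The matrix $\operatorname{Gr}(b)$ has entries $b_ib_j/(1-\lambda_i\lambda_j)$, and tends to $I$ as $\rho\to0$. Let $B_2$ consist of the last $q$ columns of $B_0$, and put $r_s:=\operatorname{diag}(b_i)s/8$. Then
$$\operatorname{Gr}(B_0)\to I,\qquad \operatorname{Gr}(B_2)\to I/16,\qquad \operatorname{Gr}(r_s)\to\operatorname{diag}(s_i^2)/64 .$$
We fix $\rho$ small, and then take $\beta$ and $1/T$ small.

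(a) Apply a single pulse to input $j$ at time $j(n+1)$, of height $1$ for $j\le q$ and height $h$ for $j>q$. For large $T$, the input Hankel matrix of depth $n+1$ contains a nonzero multiple of every coordinate vector. So the input is persistently exciting of that order.

Choose the initial state so that $x(T)=b$. The backward recursion $x(k)=Hx(k+1)-\beta B_0u(k)$ gives $x(k)=H^{T-k}b+\beta\tilde x(k)$. Here $\tilde x$ vanishes after the last pulse and depends on neither $T$ nor $\beta$. Therefore, as $\beta\to0$ and $T\to\infty$,
$$W_0W_0^\top\to\operatorname{diag}\big(I_q,\ h^2I_q,\ H\operatorname{Gr}(b)H\big).$$
The last block is arbitrarily close to $I$ for small $\rho$. This proves (a), and also lets us assume
$$W_0W_0^\top\succeq\tfrac12\operatorname{diag}(I_q,h^2I_q,I_n). \tag{13}$$

(b) Let $Q:=\operatorname{Gr}(B_0)$. The gain $-\beta^{-1}B_0^\top Q^{-1}$ yields the Schur closed-loop matrix $QHQ^{-1}$. Its input cost is $\beta^{-2}\operatorname{trace}(Q^{-1})$, and its state cost does not depend on $\beta$. Thus $\beta^2J_{opt}\le\operatorname{trace}(Q^{-1})+O(\beta^2)$, which gives (b).

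(c) For small $\sigma>0$, put
$$N:=r_sr_s^\top+\sigma I,\qquad \Pi:=\operatorname{Gr}(B_2)-\operatorname{Gr}(r_s)-\sigma\operatorname{Gr}(I)\succ0 .$$
Then $\Pi+N=H\Pi H+B_2B_2^\top$. Equivalently,
$$(\Pi+N)^{-1}=A^\top\big(\Pi+AB_2B_2^\top A^\top\big)^{-1}A .$$
By (1) and Lemma 1(a), there is $K_2$, independent of $\beta$ and $T$, such that $F_2:=A+AB_2K_2$ is Schur and $\|K_2(I-wF_2)^{-1}r_s\|_{\mathcal H_\infty}\le1$.

Let $K'$ apply $K_2/\beta$ to the last $q$ inputs and zero to the others. Since $R_s=\beta h\,r_s/2$, the three blocks of $\mathscr T_{K'}R_s$ have norms $0$, at most $h/2$, and $O(\beta)$. By (13),
$$\|W_0^\dagger\mathscr T_{K'}R_s\|_{\mathcal H_\infty}^2\le\tfrac12+O(\beta^2)<1 .$$
Lemma 2 applies with $E=0$. There are finitely many $s$, so one choice of parameters serves them all. ∎

*Proof of Lemma 7.* For chain $l$, let $\theta_l$ be the sum of $|\delta_i|+|\mu_i|$ over its indices. Call the chain *good* if $\theta_l\le1/200$. By the Cauchy–Schwarz inequality,
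$$\sum_l\theta_l^2\le4\varepsilon gn\le8\varepsilon g^2q\le\frac{q}{8\cdot200^2}.$$
Hence at least $7q/8$ chains are good.

*Step 1: a family of candidates.* Give each good chain two real parameters $\omega_l,\zeta_l$, and collect them all in a vector $p$. Set $\omega_l=\zeta_l=0$ for the other chains, and $z_i=0$ outside the good chains. On a good chain, with local index $k=1,\dots,g$, define
$$y_0:=g\zeta_l,\qquad \frac{1-\mu_k}{2}\,y_k+\frac{1+\mu_k}{2}\,y_{k-1}=(-1)^k\omega_l,\qquad z_k:=y_k-y_{k-1}. \tag{14}$$
Solving the recursion gives
$$(-1)^ky_k=\pi_k\,g\zeta_l+2k\,\pi_k'\,\omega_l, \tag{15}$$
where
$$\pi_k=\prod_{i\le k}\frac{1+\mu_i}{1-\mu_i},\qquad \pi'_k=\frac1k\sum_{j\le k}\frac1{1-\mu_j}\prod_{j<i\le k}\frac{1+\mu_i}{1-\mu_i}.$$
Both numbers lie in $[0.98,1.02]$, because $\theta_l\le1/200$. Consequently
$$|z_k|\le5g\sqrt{\omega_l^2+\zeta_l^2}. \tag{16}$$

*Step 2: coupling between chains.* Let $\ell_l:=g^{-1}\sum_i\delta_iz_i$, the sum being over chain $l$. Define linear maps by
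$$L_1p:=\sum_l\ell_l,\qquad (L_2p)_l:=\mathsf v_l^\top\sum_{l'<l}\ell_{l'}\quad(l=1,\dots,q).$$
By (16), each map $(\omega_l,\zeta_l)\mapsto\ell_l$ has Frobenius norm at most $5\theta_l\le1/40$. Since the $\mathsf v_l$ are orthonormal,
$$\|L_1\|_F^2+\|L_2\|_F^2\le q/800 .$$
The stacked map thus has at most $q/8$ singular values above $1/10$. So on a subspace of codimension at most $q/8$, both $|L_1p|$ and $|L_2p|$ are at most $|p|/10$.

Impose in addition the $q$ linear equations $\zeta=L_2p$. The resulting subspace has dimension at least
$$\tfrac74q-\tfrac18q-q=\tfrac58q .$$
On it $|\zeta|\le|p|/10$, so $|p|\le1.01|\omega|$ and the map $p\mapsto\omega$ is injective.

Intersect the image of this subspace with the cube $|\omega|_\infty\le1$, and choose an extreme point. At least $5q/8$ of its coordinates equal $\pm1$, so $|\omega|^2\ge5q/8$. Let $z$ be the corresponding vector. By (16), $|z|_\infty\le6g\sqrt q$.

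*Step 3: verification.* Consider the entry of $\Xi z$ at position $k$ of chain $l$. The earlier chains contribute $g(L_2p)_l=g\zeta_l$. If the chain is good, the entry is
$$\frac{1-\mu_k}{2}z_k+\sum_{j<k}z_j+g\zeta_l=\frac{1-\mu_k}{2}z_k+y_{k-1}=(-1)^k\omega_l$$
by (14). On the other chains, and on the first $n-gq$ indices, the entry is zero. Thus $|\Xi z|_\infty\le1$.

Finally,
$$Gz=\sum_{l\ \mathrm{good}}\big(y_g^{(l)}-y_0^{(l)}\big)\mathsf v_l+gL_1p,\qquad \Lambda\mathsf v_l=\tfrac{\sqrt{15}}4e_l,$$
where the superscript identifies the chain. Using (15),
$$|\Lambda Gz|\ge g\Big[0.96\big(1.96|\omega|-2.02|\zeta|\big)-\tfrac1{10}|p|\Big]\ge1.5\,g|\omega|\ge g\sqrt q .\qquad∎$$
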